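# A Short Proof of the COUNTER-SAMPLER Privacy Guarantee for Samplers That Spend a Query per Sample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The owner of a hidden database can hinder sampling by adding dummy tuples. Dasgupta, Zhang, Das and Chaudhuri stated an (ε, δ, 50%)-privacy guarantee for their algorithm COUNTER-SAMPLER, which does this. We derive the guarantee from a halving argument and Markov's inequality, under their numerical conditions and with 1/3 in place of 50%. The proof uses the algorithm's stated property that no short query is valid. It applies to uniform samplers that spend a valid query on each sample, with confidence computed from the real (non-dummy) samples by the normal approximation.

An example shows that the guarantee fails if answers may be reused freely or if dummy samples are counted. Two longer arguments recover the 50% bound in other settings. One allows reuse under an additional limit on the query budget. The other uses only the weaker properties that the published pseudocode enforces.

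## 1. INTRODUCTION

A hidden database is reached through a search form that returns a few matching tuples per query. Its owner may be glad to show any one tuple and still wish to keep totals confidential.

**Example 1:** A hotel chain lets travellers search its vacant rooms. A rival who can draw uniform samples through the form can estimate how many suites are unsold.

Dasgupta, Zhang, Das and Chaudhuri [DZDC09] introduced this problem and proposed COUNTER-SAMPLER, which inserts dummy tuples according to two parameters $b$ and $d$. Their main result, Theorem 4.2, gives conditions under which a sampler with a limited budget has at most an even chance of estimating a COUNT aggregate with prescribed accuracy and confidence.

They derive it from a lower bound on the cost of sampling, their Lemma 4.1. The argument they outline follows an adaptive attacker through several spaces of candidate queries and measures how each kind of answer shrinks each space. The details are deferred to a technical report.

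**Technical Challenge:** Prove the guarantee without analyzing how the attacker searches.

**Our Approach:** We count tuples. If no short query is valid, the published database must be large, so real tuples form a small fraction of it. A uniform sampler then draws mostly dummies, however cheaply it finds its samples.

The published paper leaves part of its attack model informal, and we fix it as follows. Each sample costs a valid query, and confidence is computed from the real samples by the normal approximation. We do not prove the guarantee for arbitrary users. Even for uniform samplers, Section 5 shows that it fails if the cost per sample is dropped or if dummies are counted.

**Summary of Contributions:**

* In this model, we prove the guarantee from the stated property of COUNTER-SAMPLER, for every Boolean database and all parameters allowed in [DZDC09]. The whole proof is in Section 4.1.
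* We extend the 50% bound to samplers that reuse answers, provided that the budget is at most $2^{b-4}$.
* For samplers that spend a query per sample, we also obtain the 50% bound from the pseudocode as printed.

Section 2 fixes the model, and Section 3 explains the idea. Section 4 gives the proof and the extensions. Section 5 examines two attacks outside the model. Sections 6 and 7 contain related work and final remarks.

## 2. PRELIMINARIES

### 2.1 Hidden Databases

The real database is a set $D\subseteq\{0,1\}^n$ of $m$ distinct tuples on attributes $a_1,\dots,a_n$. The owner publishes a set $D^*\supseteq D$ of $M$ distinct tuples. Members of $D$ are *real*, and the others are *dummies*.

A search query $Q$ is a conjunction of predicates $a_i=v$ on distinct attributes, and $\mathrm{Sel}(Q)$ is the set of tuples of $D^*$ that satisfy it. For an interface parameter $k\ge1$, the query *underflows* if $\mathrm{Sel}(Q)$ is empty, *overflows* if $|\mathrm{Sel}(Q)|>k$, and is *valid* otherwise.

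### 2.2 Privacy Requirements

Fix $\varepsilon>0$, $0<\delta<1$ and $0<x\le y<m$. Consider a COUNT query whose answer on $D$ is $N\in[x,y]$. An attacker *wins* if it places $N$ in an interval of length $\varepsilon$ with confidence above $\delta$. An *$(\varepsilon,\delta,p)$-privacy guarantee* against a class of attackers means that each of them wins with probability at most $p$.

### 2.3 Attack: Cost and Strategies

As in [DZDC09], the attacker samples uniformly, takes its samples from valid queries, and cannot recognize dummies while doing so.

**Definition 2.1:** A *sampler* is a randomized adaptive algorithm that, when run without a cost limit, outputs independent uniform tuples $X_1,X_2,\dots$ of $D^*$. Each output must belong to the answer of a valid query already issued. The sampler is *single-use* if it takes at most one output from each issue of a query. It may issue the same query again.

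Single use is our reading of [DZDC09, Section 3.3], where each new sample starts a search for another valid query.

The attacker is limited to $u=u_{\max}\ge1$ queries, so it obtains a prefix of the sequence. Let $R$ be the number of real tuples in that prefix, counted with repetition. Once sampling has ended, we tell the attacker, free of charge, the value of $m$ and which of its samples are real.

The usual estimate of $N$ from $R$ uniform samples of $D$ has variance $N(m-N)/R$. We therefore define the attacker's confidence by the normal approximation, as

$$\operatorname{erf}\left(\varepsilon\sqrt{\frac{R}{8N(m-N)}}\right).\tag{1}$$

This makes explicit the appeal to sampling theory in [DZDC09], and accounts for the inverse error function in their theorem.

### 2.4 Defense: Dummy Insertion

COUNTER-SAMPLER has integer parameters $1\le d,b\le n$ and two phases, *$d$-level packing* and *$b$-neighbor insertion*. Dummies come from an oracle, which we assume supplies as many as are requested. The outcome is specified in [DZDC09, Section 4.1]:

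* **(P1)** No query with fewer than $d$ predicates underflows.
* **(P2)** No query with fewer than $b$ predicates is valid.

Our main proof needs only (P2). Section 4.3 discusses a difference between this specification and the pseudocode.

### 2.5 Problem Definition

Write

$$g=b-d,\qquad z=\operatorname{erf}^{-1}(\delta),\qquad V=\min\{x(m-x),\,y(m-y)\}.$$

**Problem:** Establish an $(\varepsilon,\delta,50\%)$-privacy guarantee under the conditions of [DZDC09, Theorem 4.2]:

$$\text{(a)}\quad d\ge\log_2m+1\ \text{ and }\ \frac{3^{d-1}}{d+1}\ge u;\qquad\qquad\text{(b)}\quad g\ge\frac{3\varepsilon^2u}{32Vz^2}.$$

Since $g$ is an integer, (b) implies $g\ge1$.

## 3. SAMPLING ATTACK AND DEFENSE

Neighbor insertion was designed to make valid queries hard to find. The following example shows that it protects the data in a second way.

**Example A:** Let $k=1$ and $b=n$. A query with $n-1$ predicates describes an edge of the Boolean cube, and (P2) forbids an edge to contain exactly one tuple. The cube is connected, so $D^*$ is the whole cube. Valid queries are now trivial to find, since every query with $n$ predicates is valid. Yet if $m\le2^{d-1}$, a sample is real with probability at most $2^{-g-1}$.

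**Key Observations:**

* Property (P2) forces this dilution for every $n$ and $k$. Any overflowing query can be narrowed by one predicate to a nonempty query with at most half as many tuples, and (P2) lets us repeat the step $b-1$ times.
* The dilution is exponential in $g$, whereas Condition (b) calls only for a factor linear in $g$. There is enough room to use Markov's inequality.

## 4. ANALYSIS OF COUNTER-SAMPLER

### 4.1 Privacy Guarantee

We first bound the size of $D^*$, using the halving argument for teaching sets [DSZ10, WY12].

**Lemma 4.1:** *If $D^*$ is nonempty and satisfies (P2), then $M\ge(k+1)2^{b-1}$.*

*Proof.* Start with the query that has no predicates. Suppose that the current query selects some tuple and has fewer than $b$ predicates. By (P2) it overflows, so it selects two tuples that differ on some attribute. Add the predicate that gives this attribute its less frequent value among the selected tuples, breaking ties arbitrarily. The new selection is nonempty and at most half as large.

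After $b-1$ such steps the query $Q$ still overflows, again by (P2). Hence $k+1\le|\mathrm{Sel}(Q)|\le M/2^{b-1}$. ∎

**Theorem 4.2:** *Suppose that $D^*$ satisfies (P2), that $d\ge\log_2m+1$, and that (b) holds. With confidence given by (1), every COUNT query with answer in $[x,y]$ has an $(\varepsilon,\delta,1/3)$-privacy guarantee against single-use samplers.*

*Proof.* By concavity, $N(m-N)\ge V$. By (1) and (b), a win therefore requires

$$R>\frac{8Vz^2}{\varepsilon^2}\ge\frac{3u}{4g}.\tag{2}$$

A single-use sampler obtains at most $X_1,\dots,X_u$. Since $m\le2^{d-1}$, Lemma 4.1 shows that each of these is real with probability $m/M\le2^{-g}/(k+1)$. Thus $\mathbb E R\le u2^{-g}/(k+1)$. Markov's inequality and $2^g\ge2g$ give

$$\Pr[\text{win}]\le\frac{4g}{3(k+1)2^g}\le\frac{2}{3(k+1)}\le\frac13.\qquad∎$$

The second half of Condition (a) was not needed. The event (2) does not depend on the aggregate, so the bound holds simultaneously for all COUNT queries with answers in $[x,y]$.

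### 4.2 Query Cost and Number of Dummy Tuples

The expected position of the $s$-th real sample is $sM/m$. Under the hypotheses of Theorem 4.2, a single-use sampler therefore needs at least

$$s(k+1)2^{b-d}\ge4s(b-d)$$

queries in expectation to obtain $s$ real samples. The corresponding bound in [DZDC09, Lemma 4.1] is $4s(b-d)/3$.

Our Lemma 4.1 also shows what this protection costs. Any method that achieves (P2) must insert at least $(k+1)2^{b-1}-m$ dummies.

### 4.3 Extensions

Theorem 4.2 is complete without this subsection. Here we relax two of its hypotheses, one at a time. Both relaxations need a sharper tail bound.

**Lemma 4.3:** *Consider $\ell$ trials, each succeeding with conditional probability at most $p<1$ given the earlier trials. If $r$ is a positive integer and $\ell p/(1-p)\le r-\frac13$, then the probability of at least $r$ successes is at most $1/2$.*

*Proof.* The number of successes is stochastically dominated by a binomial variable with parameters $\ell$ and $p$. Since $e^{-p/(1-p)}\le1-p$, this is in turn dominated by a Poisson variable of mean $\mu=\ell p/(1-p)$. The latter is at least $r$ with probability $\Pr[G_r\le\mu]$, where $G_r$ is a sum of $r$ independent exponential variables of mean 1. Chen and Rubin [CR86] proved that the median of $G_r$ exceeds $r-\frac13$. ∎

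From now on let $r=\lfloor3u/(4g)\rfloor+1$. By (2), any sampler needs $R\ge r$ to win. Integrality gives $3u\le4gr-1$, and $(4gr-1)/(3r-1)$ decreases with $r$. Hence

$$\frac{u}{r-\frac13}\le2g-\frac12\quad\text{for }r\ge1,\qquad\qquad\frac{u}{r-\frac13}\le\frac{8g-1}{5}\quad\text{for }r\ge2.\tag{3}$$

**Reuse of Answers:** A general sampler may store answers and draw on them repeatedly.

**Theorem 4.4:** *Assume the hypotheses of Theorem 4.2, and also $u\le2^{b-4}$. With confidence given by (1), every sampler wins with probability at most $1/2$.*

*Proof.* From $X_1,X_2,\dots$ delete every repeated occurrence of a dummy. Call a remaining term a *success* if it is real and is preceded by fewer than $ku$ distinct dummies. After $j$ distinct dummies, the next remaining term is real with probability $m/(M-j)$. So each term succeeds with conditional probability at most $p=m/(M-ku)$.

The valid queries issued within the budget contain at most $ku$ distinct tuples. If the attacker wins, at least one of these is real, and so there are $r$ successes among the first $\ell=ku+r-1$ remaining terms.

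Using $r-1\le3u/(4g)$, $m\le2^{b-1-g}$, $u\le2^{b-4}$ and Lemma 4.1, we get

$$\frac{\ell p}{1-p}=\frac{\ell m}{M-m-ku}\le u2^{-g}F,\qquad\text{where }F=\frac{k+3/(4g)}{7k/8+1-2^{-g}}.$$

If $g=1$, then $F\le\frac43$, and (3) gives $u2^{-g}\le\frac34(r-\frac13)$. If $g\ge2$, then $F\le\frac87$, and (3) gives $u2^{-g}\le\frac78(r-\frac13)$. In both cases Lemma 4.3 applies. ∎

**The Pseudocode as Printed:** Call the tuples present at the end of packing *anchors*. Lines 7–15 of the pseudocode in [DZDC09] insert neighbors for anchors, but not for the neighbors they have just inserted. What the code enforces directly is this:

* **(P1′)** Every query with fewer than $d$ predicates selects an anchor.
* **(P2′)** Every query with fewer than $b$ predicates that selects an anchor overflows.

The halving argument may now end in a half without anchors. The guarantee nevertheless holds with its original constants.

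**Theorem 4.5:** *Suppose that $D^*$ satisfies (P1′) and (P2′), and that (a) and (b) hold. With confidence given by (1), every COUNT query with answer in $[x,y]$ has an $(\varepsilon,\delta,50\%)$-privacy guarantee against single-use samplers.*

The proof again bounds $m/M$. It needs a finite case check and is given in the Appendix.

## 5. CASE STUDIES

We now show that the two restrictions in our model cannot simply be removed. Specialize Example A to

$$k=1,\quad n=b=12,\quad d=11,\quad u=4096,\quad\varepsilon=26,\quad\delta=\operatorname{erf}(1).$$

Let $D$ consist of the $m=1024$ tuples of even weight with $a_1=0$. The sensitive query counts tuples with $a_2=0$, and we take $x=y=N=512$.

Condition (a) holds because $3^{10}/12>4096$. Condition (b) holds because its right side is $507/512$. By (1), 3103 samples suffice to win.

As in Example A, (P2) makes $D^*$ the whole cube. The pseudocode produces the same set if the oracle supplies tuples of even weight during packing. In that case packing adds all the missing even tuples, and neighbor insertion adds all the odd ones.

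**An Attack That Reuses Answers:** The attacker issues all 4096 queries with 12 predicates and then samples from its own copy of $D^*$. It obtains arbitrarily many real samples and wins with probability 1. So (a) and (b) do not give the guarantee against every sampler in Definition 2.1, and the limit $2^{b-4}$ in Theorem 4.4 cannot be raised to $2^b$.

The same attack contradicts [DZDC09, Lemma 4.1] if that lemma is read as allowing reuse, whether or not dummies count as samples. For $s=3600$ its hypotheses $4s(b-d)(d+1)\le3^d$ and $m\le2^{d-1}$ hold, and it would require 4800 queries.

**An Attack That Counts Dummies:** The attacker repeatedly queries a uniformly random point of the cube and outputs it if present. This is a single-use sampler, and here it obtains 4096 samples. If dummies counted towards $R$ in (1), it would always win. That scoring would also be misleading, because uniform points of the cube, without their real-or-dummy labels, carry no information about $D$.

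## 6. RELATED WORK

The problem, the algorithm, the privacy game and Conditions (a) and (b) are due to [DZDC09]. We have not seen the technical report containing their full proof, so our comparison is with the outline in their Sections 3 and 4.2. We know of no other proof of the theorem. The samplers that motivated it appear in [DDM07, DZD09].

Later work estimated aggregates without drawing uniform samples [DJJ+10]. Jin, Zhang, Mone and Das [JZMD11] observed that defenses against uniform sampling do not address such attacks, and proposed randomized generalization instead. Sheng, Zhang, Tao and Jin [SZTJ12] studied the cost of crawling a hidden database.

The idea in Lemma 4.1 is not ours. Doliwa, Simon and Zilles [DSZ10] and Wigderson and Yehudayoff [WY12] used halving to show that some member of any set of $M$ Boolean vectors is identified by at most $\log_2M$ coordinates; see also [MSWY15]. This is our lemma for $k=1$. The Appendix also uses the standard observation that one coordinate per rival vector suffices to identify any given member [GK95]. Our contribution is to deduce the privacy guarantee from size bounds of this kind.

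## 7. FINAL REMARKS

Against single-use uniform samplers scored on their real samples, the guarantee for COUNTER-SAMPLER follows from the number of tuples it must publish. No account of the attacker's search is needed.

Our results use the normal approximation (1) as the definition of confidence. They do not cover attackers who use prior knowledge, sample nonuniformly, or infer aggregates from the distribution of the dummies. We have also not combined the two extensions, so we claim nothing about reuse of answers when only (P1′) and (P2′) hold.

## APPENDIX: PROOF OF THEOREM 4.5

Put $\rho=m/M$. It suffices to show that $X_1,\dots,X_u$ contain at least $r$ real tuples with probability at most $1/2$.

**Counting Around an Anchor:** Suppose that a query with $c$ predicates selects $j$ tuples, one of them an anchor. At most $j-1$ further predicates isolate that anchor and give a valid query. By (P2′),

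$$j\ge b-c+1.\tag{4}$$

Applying (P1′) and (4) to all assignments of the first $d-1$ attributes gives $M\ge2^{d-1}(g+2)$, so $\rho\le1/3$. If $d\le2$, Condition (a) gives $u\le1$, and we are done. Assume from now on that $d\ge3$.

**Counting in a Block:** Partition $D^*$ into *blocks* by the values of the first $d-3$ attributes. Let a smallest block have $q$ tuples, of which $h$ are anchors. Then $M\ge2^{d-3}q$, so $\rho\le4/q$.

The block has $f=n-d+3\ge g+3$ free attributes. By (P1′), any two of them take all four pairs of values on its anchors. Katona [Kat73] and Kleitman and Spencer [KS73] proved that a binary matrix with $h$ rows and $f\ge2$ columns having this property satisfies

$$f\le\binom{h-1}{\lceil h/2\rceil}.\tag{5}$$

For $h=4,5,6,7$ the right side is $3,4,10,15$.

Split the block on two free attributes. This gives four parts, each with an anchor, and (4) credits each with $g+2$ tuples. While there are fewer than $h$ parts, some part has two anchors, and we may split it on an attribute where they differ.

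The $i$-th such split acts on a part with $c\le d-2+i$ predicates. It replaces the credit $b-c+1$ by $2(b-c)$, a change of at least $g+1-i$. Stopping after one, two, three or four splits, and using (5), we obtain the following.

| If | then | The hypothesis holds whenever |
|---|---|---|
| $h\ge5$ | $q\ge5g+8$ | $g\ge1$ |
| $h\ge6$ | $q\ge6g+7$ | $g\ge2$ |
| $h\ge7$ | $q\ge7g+5$ | $g\ge8$ |
| $h\ge8$ | $q\ge8g+2$ | $g\ge13$ |

By Lemma 4.3, we are done whenever $(q-4)/4\ge u/(r-\frac13)$.

**Case 1: $r\ge2$.** By (3), it suffices that $q\ge(32g+16)/5$. The first three rows give this for $g=1$, for $2\le g\le7$ and for $g\ge8$, respectively.

**Case 2: $r=1$ and $g\ge13$.** By (3), it suffices that $q\ge8g+2$. This is the last row.

**Case 3: $r=1$ and $g\le12$.** We first sharpen the bound on $q$ in two ranges.

*If $g=7$, then $q\ge54$.* The third row gives this unless $h=6$. In that case (5) forces $f=10$, so $n=b$. By (P2′), every Hamming neighbor of an anchor then belongs to $D^*$.

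Any two of the six anchors differ in at least three attributes. Otherwise, deleting the attributes where they differ would leave at most five distinct rows on at least eight columns, contrary to (5). The six balls of radius one within the block are therefore disjoint, and $q\ge66$.

*If $9\le g\le12$, then $q\ge7g+8$.* The last row gives this unless $h=7$. In that case, associate with each free attribute the set of anchors holding its less frequent value. These $f\ge12$ sets are distinct, intersect pairwise, and have size two or three.

At most six have size two, since pairwise intersecting pairs form a star or a triangle. So at least six have size three. Triples that pairwise share two elements either contain a common pair or lie in a common four-element set, so on seven points there are at most five of them. Hence two of our triples share exactly one anchor.

The corresponding two attributes split the anchors into parts of sizes $1,2,2,2$. Splitting each of the last three parts adds $g$ to the credit, so $q\ge4(g+2)+3g=7g+8$.

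Finally, $r=1$ gives $u\le\lfloor(4g-1)/3\rfloor$. The probability that no sample is real is at least $(1-4/q)^u$, which is bounded as follows.

| $g$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $u\le$ | 1 | 2 | 3 | 5 | 6 | 7 | 9 | 10 | 11 | 13 | 14 | 15 |
| $q\ge$ | 13 | 19 | 25 | 31 | 37 | 43 | 54 | 61 | 71 | 78 | 85 | 92 |
| $(1-4/q)^u>$ | .69 | .62 | .59 | .501 | .503 | .504 | .5002 | .507 | .528 | .504 | .509 | .513 |

Every entry in the last row exceeds $1/2$, which completes the proof. ∎
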